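# What You Can Lose With One Rank Less: Error Curves of Rounding Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** To choose the rank of a factorization, one usually plots the error against the rank and stops where the curve flattens. For the SVD and for Boolean factorizations, the $k$th component can reduce the optimal relative error by at most $1/k$. Is there such a law when the factorization is rounded? Can a flat curve suddenly fall to zero? We show that rounding rank obeys no law other than monotonicity: every non-increasing curve from $1$ to $0$ is, to any accuracy, the optimal error curve of a binary matrix. In particular, for every $k$ there are matrices of rounding rank $k$ on which no decomposition of rank $k-1$ is noticeably better than the zero matrix. The examples are element-wise products of nested matrices, and the result also holds for non-negative factors. We further show that such cliffs require sparse data, and we bound the size of the matrices that have them.

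## I. Introduction

The rounding rank of a binary matrix is the smallest rank of a real matrix that rounds to it. Neumann, Gemulla, and Miettinen [1] proposed it as a measure of intrinsic dimension. They also introduced the problem MinErrorRR-$k$ of finding the closest matrix of rounding rank at most $k$. Their experiments report, for several values of $k$, the number of errors divided by the number of ones in the data. We call the optimum of this quantity, as a function of $k$, the *error curve*.

What can such a curve look like? An analyst who sees no progress at ranks $1,\dots,20$ would like to conclude that rank $21$ will not help much either. For the SVD this conclusion is correct. But the components of a rounded factorization interact through the threshold, and it is not clear how much a single one can contribute.

We show that a single component can contribute everything, and that this can happen at any rank. As a consequence, every non-increasing curve occurs. The matrices are fully observed and all entries have the same weight. The lower bounds concern optimal decompositions, so they apply to every algorithm.

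It is easy to find a matrix that needs rank $k$ to be represented exactly. Our task is to make every constant fraction of its ones need rank $k$, even when false positives are allowed, while rank $k$ suffices for the whole matrix. We therefore cannot lose a single dimension in either bound. The upper bound extends the connection between nested matrices and non-negative rounding rank found in [1]. The lower bound finds a fixed forbidden submatrix in every useful approximation.

## II. Definitions, Background, and Theory

Throughout, $B$ is a non-zero binary $m\times n$ matrix with $|B|$ ones. Its *size* is $N=m+n$ and its *density* is $\rho=|B|/(mn)$. We write $[t]=\{1,\dots,t\}$.

### A. Definitions

**Ranks.** The matrix $\operatorname{round}(A)$ has a one where $A_{xy}\ge 1/2$ and a zero elsewhere. The *rounding rank* $\operatorname{rrank}(B)$ is the least $k$ such that $B=\operatorname{round}(UV^T)$ for real matrices $U,V$ with $k$ columns. Requiring $U,V\ge0$ gives $\operatorname{rrank}^+(B)$.

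The *sign rank* $\operatorname{srank}(B)$ is the least rank of a matrix that is positive on the ones of $B$ and negative on its zeros. Subtracting a constant slightly below $1/2$ shows that
$$\operatorname{srank}(B)\le\operatorname{rrank}(B)+1. \tag{1}$$
None of these ranks increases when we pass to a submatrix.

**Error curves.** For $k\ge 0$ let
$$\operatorname{err}_k(B)=\min\{\|B-C\|_F^2/|B| : C\text{ binary},\ \operatorname{rrank}(C)\le k\},$$
and define $\operatorname{err}^+_k(B)$ in the same way using $\operatorname{rrank}^+$. Both curves start at $1$, never increase, and eventually reach $0$.

A one of $C$ is a *true positive* if $B$ has a one in the same place, and a *false positive* otherwise. Denoting their numbers by $\operatorname{tp}(C)$ and $\operatorname{fp}(C)$, we have
$$\|B-C\|_F^2=|B|-\operatorname{tp}(C)+\operatorname{fp}(C). \tag{2}$$

**Products of nested matrices.** A binary matrix is *$k$-nested* if there are integer functions $a_1,\dots,a_k$ on its rows and $b_1,\dots,b_k$ on its columns such that entry $(x,y)$ is one exactly when
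$$a_i(x)\le b_i(y)\quad\text{for all } i\in[k].$$
The 1-nested matrices are the usual nested matrices, and a $k$-nested matrix is an element-wise product of $k$ of them. The least such $k$ is known as the Ferrers dimension.

### B. Related Work

The identity matrix has rounding rank at most 2, and a matrix of rounding rank 1 consists of at most two nested blocks [1]. This gives a cliff at rank 2. Pezeshkpour et al. [2] use the identity to separate rounded from unrounded approximation.

The closest results come from Zarankiewicz's problem. There are $n$ points and $n$ rectangles with $\Omega(n\log n/\log\log n)$ incidences and no $K_{2,2}$ [3], [4]. Chan and Har-Peled [5] show that points and halfspaces in $\mathbb R^3$ allow only $O(n)$ such incidences. Together these results give a cliff at rank 4 if false positives are forbidden. Chalermsook et al. [6] study the corresponding separation between Ferrers dimensions three and four. This counting argument cannot separate ranks 2 and 3, where both bounds are linear, and we know of no version of it that separates all consecutive ranks.

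Weller et al. [7] use sign rank to bound the dimension needed for exact retrieval. Arvanitakis et al. [8] prove a collapse of accuracy for embeddings whose dimension is too small, in a model based on distance comparisons. Bindua et al. [9] give lower bounds for an approximate version of sign rank. To our knowledge, the possible error curves of MinErrorRR-$k$ have not been studied.

We borrow several ideas. The form of our question comes from the theorem that GMRES admits any non-increasing convergence curve [10]. Boxes of many shapes appear in [3], [4], [11]. The exponential map from orthants to halfspaces is standard [5, Sec. 4], [11]. Lemma 5 is a linear relative of the van Kampen–Flores argument for joins (see [12] for topological bounds on sign rank). Lemma 7 adapts the proof of Erdős's box theorem [13].

### C. Characterization of Error Curves

**Theorem 1.** *Let $1=e_0\ge e_1\ge\dots\ge e_K=0$ and $\varepsilon>0$. There is a binary matrix $B$ with $\operatorname{rrank}(B)=\operatorname{rrank}^+(B)=K$ such that, for all $0\le k\le K$,*
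$$|\operatorname{err}_k(B)-e_k|\le\varepsilon\quad\text{and}\quad|\operatorname{err}^+_k(B)-e_k|\le\varepsilon .$$

We assemble these matrices from blocks whose curves have a single step.

**Theorem 2.** *For all integers $k,\ell\ge2$ there is a $k$-nested matrix $B_{k,\ell}\ne0$ such that every binary matrix $C$ of the same shape with $\operatorname{srank}(C)\le k$ satisfies*
$$\operatorname{tp}(C)\le\frac{3|B_{k,\ell}|+\operatorname{fp}(C)}{\ell}. \tag{3}$$
*In particular,*
$$\operatorname{err}^+_k(B_{k,\ell})=0\quad\text{and}\quad\operatorname{err}_{k-1}(B_{k,\ell})\ge1-3/\ell.$$
*The size of the matrix satisfies $\log N=O_k(\ell\log\ell)$ for even $k$, and $\log\log N=O_k(\ell\log\ell)$ for odd $k$.*

Inequality (3) also covers a factorization of rank $k-1$ that uses a separate threshold for each row, since the thresholds form a matrix of rank one. Think of the rows as queries and of the ones as relevant items. Then $k$ features give perfect retrieval. With $k-1$ features, the overall recall is at most $(3+\lambda)/\ell$, even if we return $\lambda$ times as many items as are relevant.

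### D. Comparison of the Ranks

The real and Boolean ranks behave quite differently.

**Proposition 3.** *For unrounded real factorizations and for Boolean factorizations, the optimal relative errors at ranks $k-1$ and $k$ differ by at most $1/k$.*

*Proof.* In the real case the difference is $\sigma_k^2/\sum_i\sigma_i^2\le1/k$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $B$. A Boolean factorization is a union of $k$ rectangles. One of them is the only cover of at most $|B|/k$ ones of $B$, and deleting it adds at most that many errors. ∎

## III. Products of Nested Matrices

Nested matrices have non-negative rounding rank at most 1 [1]. Each further nested factor costs at most one dimension.

**Lemma 4.**

1. *A $k$-nested matrix has non-negative rounding rank at most $k$.*
2. *For $k\ge2$, a block-diagonal matrix with $k$-nested blocks is $k$-nested.*

*Proof.* For the first claim, put $f_i(x)=(k+1)^{a_i(x)}$ and $g_i(y)=(k+1)^{-b_i(y)}$. The sum $\sum_i f_i(x)g_i(y)$ is at most $k$ on the ones and at least $k+1$ on the zeros. Hence
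$$M_{xy}=\frac{k+\frac12-\sum_i f_i(x)g_i(y)}{f_1(x)}$$
is positive on the ones and negative on the zeros. Let $G$ be an upper bound on all $g_i(y)$. For suitable functions $\alpha$ and $\beta$ we can write
$$M_{xy}=Q_{xy}-\alpha(x)-\beta(y),\qquad Q_{xy}=\sum_{i=2}^k\frac{f_i(x)}{f_1(x)}\,\bigl(G-g_i(y)\bigr).$$
For large $T$, the matrix
$$A_{xy}=\frac{T\,(T+Q_{xy})}{2\,(T+\alpha(x))(T+\beta(y))}$$
is a sum of $k$ non-negative matrices of rank at most one. Moreover, $A_{xy}\ge1/2$ is equivalent to $TM_{xy}\ge\alpha(x)\beta(y)$, and for large $T$ this holds exactly when $M_{xy}>0$.

For the second claim, take a large integer $H$. In the $t$th block, add $tH$ to $a_1$ and $b_1$, and subtract $tH$ from $a_2$ and $b_2$. The blocks are unchanged, and every entry outside them violates one of the first two inequalities. ∎

Note also that a $k$-nested matrix is $(k+1)$-nested, and that it stays $k$-nested when we add zero rows or columns.

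*Proof of Th. 1, assuming Th. 2.* Take $\ell\ge\max\{4,6/\varepsilon\}$ and let $B_{1,\ell}=(1)$. Let $B$ be block-diagonal with $K$ blocks, where block $j$ consists of $c_j\ge1$ copies of $B_{j,\ell}$ placed side by side. This block is $j$-nested. Let $\tilde e_k$ be the fraction of the ones of $B$ that lie in blocks $j>k$. We can choose the $c_j$ so that $|\tilde e_k-e_k|\le\varepsilon/2$ for all $k$.

Keeping only the first $k$ blocks gives $\operatorname{err}_k^+(B)\le\tilde e_k$, by Lem. 4. Conversely, let $\operatorname{rrank}(C)\le k$. On every copy of $B_{j,\ell}$ with $j>k$, the matrix $C$ makes at least $(1-3/\ell)|B_{j,\ell}|$ errors. For $j\ge2$ this is Th. 2, and for $j=1$ we have $C=0$. Thus
$$(1-3/\ell)\,\tilde e_k\le\operatorname{err}_k(B)\le\operatorname{err}^+_k(B)\le\tilde e_k .$$
This proves the error bounds. Since $\tilde e_{K-1}>0=\tilde e_K$, both ranks equal $K$. ∎

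## IV. Constructing a Cliff

In this section we prove Th. 2. We fix $k,\ell\ge2$ and put $r=\lfloor k/2\rfloor$.

### A. A Forbidden Submatrix

Let $P$ be a binary matrix with row set $W$. Its *$s$-extension* has the rows $W\sqcup[s]$, and a column $(e,z)$ for each column $e$ of $P$ and each $z\in[s]$. On $W$, this column agrees with $e$. On $[s]$, it has a single one, in row $z$.

**Lemma 5.** *If $s>2^{2^{|W|}}$, then the $s$-extension of $P$ has sign rank at least $\operatorname{srank}(P)+2$.*

The proof is given in the appendix.

Define a matrix $P_k$ with columns $(b,z_1,\dots,z_r)$, where $z_i\in[s]$. Here $b=0$ if $k$ is even, and $b\in\{0,1\}$ if $k$ is odd. The rows are:

- one row of ones;
- if $k$ is odd, one row whose entry is $b$;
- for each $i\in[r]$ and $z\in[s]$, one row whose entry is one exactly when $z_i=z$.

Start from $(1)$ if $k$ is even and from $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ if $k$ is odd. These matrices have sign ranks 1 and 2. Applying Lem. 5 a total of $r$ times produces a submatrix of $P_k$, provided $s$ is large enough. We fix such an $s$, depending only on $k$, and obtain
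$$\operatorname{srank}(P_k)\ge k+1. \tag{4}$$

### B. The Matrix

**Parameters.** Set
$$(L,R)=\begin{cases}(1,\ r\ell)&\text{if $k$ is even,}\\ (\ell,\ \ell^2(\ell^3+r+1))&\text{if $k$ is odd,}\end{cases}$$
and
$$h=R^L,\qquad w=Lh^r,\qquad F=h^{2r+3},\qquad q=1+rs^{r+1}(\ell w+1)(\ell F)^{s^r}.$$
For each $j\in[L]$, split $[h]$ into consecutive intervals of length $R^j$. These are the *windows of level $j$*. There are at most $h$ windows in total. For even $k$, the only window is $[h]$.

**Rows and columns.** A row of $B=B_{k,\ell}$ is a tuple $x=(x_1,\dots,x_r)$ of words over the alphabet $[q]$, each with length in $[h]$. A column is a pair $(y,I)$, where $y=(y_1,\dots,y_r)$ is a tuple of words of length exactly $h$ and $I$ is a window. We set
$$B_{x,(y,I)}=1\iff\text{each $x_i$ is a prefix of $y_i$, and the length of $x_r$ lies in $I$.}$$
For example, if $k=3$, the rows are the nodes of a tree and the columns are downward paths of $L$ very different lengths.

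**The matrix is $k$-nested.** Consider the two lexicographic orders on words given by the usual and the reversed alphabet, with prefixes coming first in both. A word $u$ is a prefix of $v$ exactly when $u\le v$ in both orders. So each prefix condition is a product of two nested matrices.

We apply this to $x_i$ and $y_i$ for $i<r$, and to $x_r$ and the first $\max I$ letters of $y_r$. It remains to require that $x_r$ has length at least $\min I$. This is one more nested condition, and it is vacuous for even $k$. The total is $k$ in both cases.

**The ones.** For $d\in[h]^r$, let $y[d]$ be the row consisting of the prefixes of $y_1,\dots,y_r$ of lengths $d_1,\dots,d_r$. Let $I_j(d)$ be the window of level $j$ that contains $d_r$. For fixed $y$, the ones in the columns $(y,\cdot)$ are the entries
$$\bigl(y[d],\,(y,I_j(d))\bigr),\qquad d\in[h]^r,\ j\in[L].$$
There are $w$ of them, so $|B|=wq^{rh}$.

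### C. Finding the Submatrix

Fix a binary matrix $C$ with $\operatorname{srank}(C)\le k$. Let $t_y$ and $f_y$ count its true and false positives in the columns $(y,\cdot)$. We first show that a large $t_y$ forces a small configuration in these columns. We then show that many such configurations would combine into $P_k$.

A *frame* consists of

- vectors $d,d'\in[h]^r$ with $d_i<d'_i$ for all $i$,
- two windows $I$ and $I'$, possibly equal, and
- if $k$ is odd, an integer $c$ with $1\le c<d_r$.

There are at most $F$ frames. For $i\in[r]$, let $d^i$ be $d$ with its $i$th coordinate replaced by $d_i'$. For odd $k$, let $d^0$ be $d$ with its last coordinate replaced by $c$. The frame *fits* $y$ if the following hold in $C$:

- **(F1)** The rows $y[d],y[d^1],\dots,y[d^r]$ have ones in the columns $(y,I)$ and $(y,I')$.
- **(F2)** If $k$ is odd, the row $y[d^0]$ has a zero in column $(y,I)$ and a one in column $(y,I')$.

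**Lemma 6.** *If no frame fits $y$, then $t_y\le(2w+f_y)/\ell$.*

*Proof.* Let $S_j$ be the set of all $d\in[h]^r$ for which $C$ has a one at $(y[d],(y,I_j(d)))$. Then $t_y=\sum_j|S_j|$.

*Even $k$.* Every $d\in S_1$ is the last element of $S_1$ on some axis-parallel line, since otherwise a frame fits. There are $rh^{r-1}$ such lines, so $t_y\le rh^{r-1}=w/\ell$.

*Odd $k$.* Since $t\le1+\binom t2$ for every integer $t\ge0$,
$$t_y\le h^r+\sum_{j<j'}|S_j\cap S_{j'}|. \tag{5}$$
Fix $j<j'$ and put $S=S_j\cap S_{j'}$. A *$j$-segment* is a subset of $[h]^r$ in which the first $r-1$ coordinates are fixed and the last one runs through a window of level $j$. We mark

1. the last element of $S$ in each $j$-segment and on each axis-parallel line in a direction $i<r$;
2. the first $(\ell^3+1)R^j$ elements of $S$ in each $j'$-segment, or all of them if there are fewer.

The first rule marks at most $rh^r/R$ elements and the second at most $(\ell^3+1)h^r/R$. Together they mark at most $h^r/\ell^2$.

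Let $d\in S$ be unmarked, and put $I=I_j(d)$ and $I'=I_{j'}(d)$. By the first rule there are $d^1,\dots,d^r\in S$ as in the definition of a frame, all with last coordinate in $I$. They satisfy (F1).

By the second rule, at least $\ell^3R^j$ elements of $S$ precede $d$ in its $j'$-segment and lie outside its $j$-segment. Each of them is a candidate for $d^0$, and its row has a one in column $(y,I')$. As no frame fits, its row also has a one in column $(y,I)$. This entry is a false positive, because the last coordinate of $d^0$ is not in $I$.

Thus every $j$-segment with an unmarked element of $S$ accounts for at least $\ell^3R^j$ false positives. Different $j$-segments account for different entries, because they differ in the window $I$ or in the first $r-1$ coordinates. A $j$-segment has $R^j$ elements, so at most $f_y/\ell^3$ elements of $S$ are unmarked. Hence
$$|S|\le h^r/\ell^2+f_y/\ell^3 .$$
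There are fewer than $\ell^2$ pairs $j<j'$, so (5) gives $t_y\le2h^r+f_y/\ell=(2w+f_y)/\ell$. ∎

Call $y$ *exceptional* if some frame fits it and $f_y\le\ell w$.

**Lemma 7.** *At most a $1/\ell$ fraction of all $y$ are exceptional.*

*Proof.* Suppose not. Then there is a single frame that fits a set $Y$ of exceptional tuples of density at least $\eta=1/(\ell F)$.

We fix all letters of $y$ except, for each $i$, the letter $z_i$ in position $d_i'$ of $y_i$. Write $y(z)$ for the resulting tuple, where $z\in[q]^r$. By averaging, we can fix the letters so that $Z=\{z:y(z)\in Y\}$ has density at least $\eta$ in $[q]^r$.

The row $y(z)[d]$ does not depend on $z$. For odd $k$, neither does $y(z)[d^0]$. The row $y(z)[d^i]$ depends only on $z_i$, and different letters give different rows. We call this row $x^i(z_i)$.

Choose letters $z_{i,t}\in[q]$ for $i\in[r]$ and $t\in[s]$, independently and uniformly. For $a\in[s]^r$ put $z^a=(z_{1,a_1},\dots,z_{r,a_r})$. Applying Jensen's inequality for the $s$th power once in each coordinate gives
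$$\Pr[\,z^a\in Z\text{ for all }a\in[s]^r\,]\ge\eta^{s^r}.$$

A *conflict* is a triple $(a,i,t)$ with $t\ne a_i$ such that $z^a\in Z$ and the row $x^i(z_{i,t})$ has a one of $C$ in some column $(y(z^a),\cdot)$. Unless $z_{i,t}=z_{i,a_i}$, this one is a false positive. Given $z^a\in Z$, there are at most $\ell w$ false positives in these columns, and $z_{i,t}$ is still uniform. So the probability that any conflict occurs is at most
$$rs^{r+1}(\ell w+1)/q<\eta^{s^r}.$$

Hence we can choose the letters so that all $z^a$ lie in $Z$ and there is no conflict. Consider the columns $(y(z^a),I)$ and, for odd $k$, also $(y(z^a),I')$. By (F1), the row $y(z)[d]$ has ones in all of them. For odd $k$, by (F2), the row $y(z)[d^0]$ has zeros in the first family and ones in the second. By (F1) and the absence of conflicts, the row $x^i(z_{i,t})$ has a one exactly when $a_i=t$. So $C$ contains $P_k$, which contradicts (4). ∎

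*Proof of Th. 2.* If $y$ is not exceptional, then $t_y\le(2w+f_y)/\ell$. This follows either from Lem. 6 or from $t_y\le w<f_y/\ell$. By Lem. 7, the exceptional tuples contribute at most $|B|/\ell$ true positives. Summing over $y$ gives (3).

The bound on $\operatorname{err}_{k-1}$ follows from (1), (2), and (3), and Lem. 4 gives $\operatorname{err}^+_k=0$. Finally, $q=h^{O_k(1)}$, so $\log N=O_k(h\log h)$. We have $h=r\ell$ for even $k$ and $\log h=O_k(\ell\log\ell)$ for odd $k$. ∎

## V. Limits on Cliffs

Our matrices are sparse and large. We now study to what extent this is necessary.

### A. Density

The following bound does not depend on the rank.

**Theorem 8.** *For every $B$ of density $\rho$ and every $k\ge2$,*
$$\operatorname{err}_{k-1}(B)-\operatorname{err}_k(B)\le1-\rho/10 .$$

*Proof.* We first show that every non-zero $m\times n$ matrix $C$ with $\operatorname{rrank}(C)\le k$ admits a binary matrix $D$ with
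$$D\le C,\qquad\operatorname{rrank}(D)\le k-1,\qquad|D|\ge\frac{|C|^2}{4mn}. \tag{6}$$
After scaling, $C_{xy}=1$ exactly when $A_{xy}=\langle u_x,v_y\rangle\ge1$, where $u_x,v_y\in\mathbb R^k$. For a column $y_0$, keep the ones $(x,y)$ that satisfy $A_{xy}\ge A_{xy_0}\ge1$. Summed over all $y_0$, a row with $\Delta$ ones keeps at least $\Delta^2/2$. By Cauchy–Schwarz, some $y_0$ keeps at least $|C|^2/(2mn)$ ones. Fix this $y_0$.

For the rows with $A_{xy_0}\ge1$, the points $p_x=u_x/A_{xy_0}$ lie in the affine hyperplane $H=\{p:\langle p,v_{y_0}\rangle=1\}$. The entry $(x,y)$ is kept exactly when the affine function $\varphi_y(p)=\langle p,v_y\rangle-1$ is non-negative at $p_x$.

Since $k\ge2$, we can fix a direction in $H$. Perturb each $\varphi_y$ so that it is positive at its kept points, negative at the other $p_x$, and has non-zero slope in this direction. After reversing the direction if necessary, the columns with positive slope hold at least half of the kept ones. Let $D$ consist of these ones.

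Far in the opposite direction there is a point $o\in H$ with $\varphi_y(o)<0$ for all these columns. On the rows and columns in question, $D$ is the rounding of
$$\frac{\varphi_y(p_x)-\varphi_y(o)}{2|\varphi_y(o)|}.$$
This expression is linear in $p_x-o$, so it has rank at most $k-1$. Giving zero vectors to the other rows and columns proves (6).

Now let $C$ attain $e=\operatorname{err}_k(B)$. If $e\ge\rho/10$, the theorem follows from $\operatorname{err}_{k-1}(B)\le1$. Otherwise we use $|C|\ge(1-e)|B|$ and $\operatorname{fp}(D)\le e|B|$. By (2), the matrix $D$ makes $|B|-|D|+2\operatorname{fp}(D)$ errors, so
$$\operatorname{err}_{k-1}(B)-e\le1-\frac{\rho(1-e)^2}{4}+e\le1-\frac\rho4+\frac{3e}2\le1-\frac\rho{10}.\qquad∎$$

For $k=2$, the linear dependence on $\rho$ is optimal. A nested block that covers $t$ ones of the identity matrix has at least $\binom t2$ false positives, so it reduces the error by at most one. Rounding rank 1 allows two such blocks. Hence the $n\times n$ identity has a drop of at least $1-2/n=1-2\rho$ at rank 2.

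### B. Size

**Proposition 9.** *If $B$ is $k$-nested and $k\ge3$, then $\operatorname{err}_{k-1}^+(B)\le1-1/\lceil\log_2N\rceil$.*

*Proof.* We use the usual range-tree decomposition. Give the rows and columns distinct binary labels of length $\lceil\log_2N\rceil$, so that $a_k(x)\le b_k(y)$ holds exactly when $x$ has the smaller label. Classify the ones of $B$ by the first position in which the two labels differ.

Up to zero rows and columns, each class is block-diagonal, with one block for each common prefix. Inside a block the $k$th inequality always holds, so the block is $(k-1)$-nested. Apply Lem. 4 to the largest class. ∎

A $k$-nested matrix with $k\ge3$ and $\operatorname{err}_{k-1}\ge1-3/\ell$ therefore needs $\log N=\Omega(\ell)$. For even $k\ge4$, Th. 2 matches this up to a factor $O_k(\log\ell)$. At rank 3, a superpolynomial size is necessary for all matrices.

**Proposition 10.** *If $\operatorname{rrank}(B)\le3$, then $\operatorname{err}^+_2(B)\le1-\Omega(1/\log^4N)$.*

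We derive this from the incidence bound of [5] in the appendix.

## VI. Conclusions

The error curves of rounding rank, with or without non-negativity, are dense among all non-increasing curves from 1 to 0. A flat stretch of the curve is therefore no guarantee that the next rank will not help, even if every decomposition was computed optimally. A rule for choosing the rank needs assumptions on the data.

Our examples are far larger than practical datasets, and we have not determined how small they can be. At rank 3, our construction is doubly exponential, while the lower bound is only singly exponential in a power of $\ell$. For $k\ge4$, cliffs of polynomial size may exist among matrices that are not $k$-nested. It is also open whether, at a fixed density, the largest possible drop at rank $k$ tends to zero as $k$ grows.

## Appendix

### A. Proof of Lemma 5

Let $D$ be the sign rank of the extension. Choose row vectors $u_x$ and column vectors $v_{e,z}$ in $\mathbb R^D$ whose inner products have the required signs. The extension has more than two distinct rows, so $D\ge2$. All signs are strict, so after a perturbation any $D$ or fewer row vectors are linearly independent.

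If $|W|\le D-2$, then $\operatorname{srank}(P)\le|W|\le D-2$ and we are done. Otherwise, each set of $D-1$ rows from $W$ spans a hyperplane, and this hyperplane contains no $u_z$ with $z\in[s]$. There are at most $2^{|W|}$ such hyperplanes. By the choice of $s$, there are distinct $z,z'\in[s]$ for which $u_z$ and $u_{z'}$ lie on the same side of every one of them. Let $E=\operatorname{span}(u_z,u_{z'})$.

Fix a column $e$ of $P$. For $x\in W$, put $\sigma_x=1$ if $P_{xe}=1$ and $\sigma_x=-1$ otherwise. We claim that some $v_e\in E^\perp$ satisfies $\sigma_x\langle u_x,v_e\rangle>0$ for all $x\in W$. As $\dim E^\perp=D-2$, this claim proves the lemma.

Suppose there is no such vector. By the separation theorem, the origin lies in the convex hull of the projections of the vectors $\sigma_xu_x$ to $E^\perp$. By Carathéodory's theorem, at most $D-1$ of them are needed. Thus
$$g:=\sum_{x\in W}\lambda_x\sigma_xu_x=\alpha u_z+\beta u_{z'},$$
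where the $\lambda_x$ are non-negative, sum to one, and at most $D-1$ of them are non-zero.

By linear independence, $g\ne0$. Also, $g$ lies in one of the hyperplanes above, while $u_z$ and $u_{z'}$ lie strictly on the same side of it. Hence $\alpha\beta<0$, and by symmetry we may assume $\alpha<0<\beta$.

Now take the inner product with $v_{e,z}$. The first expression for $g$ gives a positive number, because column $(e,z)$ agrees with $e$ on $W$. The second gives a negative number, because $\langle u_z,v_{e,z}\rangle>0>\langle u_{z'},v_{e,z}\rangle$. This is a contradiction. ∎

### B. Proof of Proposition 10

We use the following result.

**Lemma** ([5, Lem. 3.12]). *If the incidence graph of $m$ points and $n$ halfspaces in $\mathbb R^3$ contains no $K_{t,t}$, then it has $O(t(m+n))$ edges.*

Consequently, a non-zero matrix $M$ of rounding rank at most 3 and size $N'$ contains an all-one $t\times t$ submatrix with $t=\Omega(|M|/N')$. Repeated rows and columns are allowed, since we can perturb the points and halfspaces.

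Let $\lambda=\lfloor\log_2N\rfloor+1$. Group the non-zero rows and columns of $B$ by their numbers of ones, rounded down to a power of two. Some row group and some column group span a submatrix with at least $|B|/\lambda^2$ ones. Let $\alpha$ and $\beta$ be the corresponding powers of two.

We repeat the following step while this submatrix has at least $|B|/(2\lambda^2)$ ones left. Copying each of its rows $\alpha$ times and each of its columns $\beta$ times gives a matrix of size at most $2|B|$ with at least $\alpha\beta|B|/(2\lambda^2)$ ones. That matrix contains an all-one square of side $\Omega(\alpha\beta/\lambda^2)$. So the submatrix itself contains an all-one $a\times b$ block with $a=\Omega(\beta/\lambda^2)$ and $b=\Omega(\alpha/\lambda^2)$. We select this block and delete its rows and columns. The deletion removes at most $2a\alpha+2b\beta=O(\lambda^2ab)$ ones.

When the process stops, we have removed at least $|B|/(2\lambda^2)$ ones. The selected blocks therefore contain $\Omega(|B|/\lambda^4)$ ones. They have pairwise disjoint rows and columns, so by Lem. 4 they form a matrix of non-negative rounding rank at most 2, and this matrix has no false positives. ∎
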